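\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vd}{v^{\delta}}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of continuous dependence on the continuation
parameter in Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melicher and Vr\'abe\v{l} joined two Tikhonov functionals by a
one-parameter family. For a strongly continuous forward operator and
smooth, strongly convex penalties on reflexive spaces, they showed that
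the global minimizer, if unique, depends continuously on the parameter.

We give a short, self-contained proof of this theorem. A single tangent
inequality, applied at the weak limit, shows at once that this limit is a
minimizer and that the convergence holds in norm. The same estimate covers
both ends of the parameter interval. No optimality system or Ritz
projection is needed. Three hypotheses can also be dropped: the
differentiability of the forward operator, the ordering of the penalties
and the ordering of the regularization parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a simpler proof of the main theorem of \cite{MV} on the
\emph{continuation approach} to Tikhonov regularization.

Let $F(u)=v$ be an ill-posed equation whose right-hand side is known only
through noisy data $\vd$ in a space $V$. Tikhonov's method approximates a
solution in a Banach space $U$ by a global minimizer $u_\alpha^\delta$ of
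\begin{equation}\label{eq:tikhonov}
  \norm{F(u)-\vd}{V}^2+\alpha\R_U(u),
\end{equation}
where $\R_U$ is a convex penalty and $\alpha>0$, see \cite{EHN}. When $F$
is non-linear, a descent method for \eqref{eq:tikhonov} may stop at a
local minimum, so it needs a good starting point.

\subsection{The continuation family}

Melicher and Vr\'abe\v{l} \cite{MV} obtain a starting point from a relaxed
problem, posed in a larger space $W\supset U$ with a penalty $\R_W$ and a
parameter $\beta>0$. They pass from that problem to \eqref{eq:tikhonov}
through the functionals
\begin{equation}\label{eq:family}
  \T(u,w,\lambda)=\norm{F(z)-\vd}{V}^2
  +\lambda\alpha\R_U(u)+(1-\lambda)\beta\R_W(w),
  \qquad z=\lambda u+(1-\lambda)w,
\end{equation}
with $\lambda\in[0,1]$. Suppose that $F$ is strongly continuous, that the
penalties are smooth and strongly convex, and that the global minimizer
$(u(\lambda),w(\lambda))$ is unique for each $\lambda$. Their main result
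\cite[Theorem 2.1]{MV} states that $u(\cdot)$ is then norm continuous on
$(0,1]$ and $w(\cdot)$ on $[0,1)$.

A proof has to deal with three things. The constraint that $z$ lie in the
domain of $F$ moves with $\lambda$. At each end of the interval the
functional stops controlling one of the two variables. Finally,
compactness gives only weak convergence. We treat the first by changing
$\lambda$ with $z$ held fixed, the second by keeping the weights $\lambda$
and $1-\lambda$ attached to the variables, and the third by retaining the
quadratic term in the tangent inequality for the penalties.

Section \ref{sec:main} contains the assumptions, the theorem and its
complete proof. In Section \ref{sec:earlier} we review earlier work, name
the sources of the ideas used, and compare the argument with that of
\cite{MV}.

\section{Continuous dependence on the continuation parameter}
\label{sec:main}

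All spaces are real. We work under the following assumptions.
\begin{itemize}
\item[(A1)] $V$ is a normed space. $U$ and $W$ are reflexive Banach
  spaces, and $U\subset W$ with continuous inclusion.
\item[(A2)] The domain $\D(F)\subset W$ of $F:\D(F)\to V$ is closed and
  convex, and $\D:=\D(F)\cap U$ is not empty. The operator is
  \emph{strongly continuous}: if $z_k\in\D(F)$ and $z_k\wto z$ in $W$,
  then $F(z_k)\to F(z)$ in $V$.
\item[(A3)] There is $c>0$ such that, for $X=U$ and for $X=W$, the penalty
  $\R_X:X\to[0,\infty)$ is of class $C^2$, $\R_X(0)=0$, $\R_X'(0)=0$ and
  \[
    \dual{\R_X''(x)h}{h}\ge 2c\norm{h}{X}^2\qquad\text{for all }x,h\in X.
  \]
\end{itemize}
These follow from the assumptions (A1)--(A4) of \cite{MV}, where in
addition $V$ is a Hilbert space, $U$ is a closed proper subspace of $W$,
$F$ is of class $C^1$, and $\R_U\ge\R_W$ on $U$.\footnote{The inclusion is
continuous in \cite{MV} even if $U$ is given a norm of its own. Indeed,
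\eqref{eq:tangent} with $x=0$ gives
$c\norm{u}{W}^2\le\R_W(u)\le\R_U(u)\to0$ as $\norm{u}{U}\to0$.}
By Taylor's formula, (A3) gives the \emph{tangent inequality}
\begin{equation}\label{eq:tangent}
  \R_X(y)\ge\R_X(x)+\dual{\R_X'(x)}{y-x}+c\norm{y-x}{X}^2
  \qquad\text{for all }x,y\in X.
\end{equation}
Besides \eqref{eq:tangent} we use two textbook facts
\cite[Chapter 3]{Brezis}: a bounded sequence in a reflexive space has a
weakly convergent subsequence, and a closed convex set is weakly closed.

We call $(u,w)\in U\times W$ \emph{admissible at $\lambda$} if
$\lambda u+(1-\lambda)w\in\D(F)$. For example, $(u,u)$ with $u\in\D$ is
admissible at every $\lambda$. As in \cite[(9)]{MV}, a \emph{minimizer at
$\lambda$} is a global minimizer of $\T(\cdot,\cdot,\lambda)$ among the
admissible pairs. The problem does not involve $u$ when $\lambda=0$, nor
$w$ when $\lambda=1$. At these two values, uniqueness refers to the
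remaining component.

The following statement contains \cite[Theorem 2.1]{MV}, which also
assumes $\alpha\ge\beta$.

\begin{theorem}[continuous dependence on $\lambda$]\label{thm:main}
Let (A1)--(A3) hold, and let $\alpha,\beta>0$ and $\vd\in V$. Suppose that
for each $\lambda\in[0,1]$ there is exactly one minimizer
$(u(\lambda),w(\lambda))$. Then
\[
  u(\cdot):(0,1]\to U\qquad\text{and}\qquad w(\cdot):[0,1)\to W
\]
are norm continuous.
\end{theorem}

At $\lambda=1$ the functional \eqref{eq:family} is \eqref{eq:tikhonov}, so
\cite[Corollary 2.1]{MV} is a special case.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main},
$\norm{u(\lambda)-u_\alpha^\delta}{U}\to0$ as $\lambda\to1$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\lambda_k\to\lambda$ in $[0,1]$, let $(u_k,w_k)$ be a minimizer at
$\lambda_k$, and write
\[
  z_k=\lambda_ku_k+(1-\lambda_k)w_k,\qquad t_k=\T(u_k,w_k,\lambda_k).
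\]

\emph{Upper bound.} Let $(u,w)$ be admissible at $\lambda$, and let
$z=\lambda u+(1-\lambda)w$. If $\lambda<1$, put
$\tilde w_k=(z-\lambda_ku)/(1-\lambda_k)$ for large $k$. If $\lambda=1$,
we may assume $w=u$, and we put $\tilde w_k=u$. In both cases
$\lambda_ku+(1-\lambda_k)\tilde w_k=z$ and $\tilde w_k\to w$ in $W$. Hence
$(u,\tilde w_k)$ is admissible at $\lambda_k$, and
\begin{equation}\label{eq:upper}
  \limsup_{k\to\infty}t_k\le\lim_{k\to\infty}\T(u,\tilde w_k,\lambda_k)
  =\T(u,w,\lambda).
\end{equation}

\emph{Weak limit.} By \eqref{eq:upper} the $t_k$ are bounded, so
\eqref{eq:tangent} with $x=0$ shows that $\sqrt{\lambda_k}\,u_k$ is
bounded in $U$. If $\lambda>0$, pass to a subsequence with
$u_k\wto\bar u$ in $U$. If $\lambda=0$, then $\lambda_ku_k\to0$, and we
put $\bar u=0$. Choose $\bar w$ in the same way, with the weights
$1-\lambda_k$. Along the resulting subsequence,
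\begin{equation}\label{eq:weak}
  \lambda_k(u_k-\bar u)\wto0\ \text{ in }U,\qquad
  (1-\lambda_k)(w_k-\bar w)\wto0\ \text{ in }W.
\end{equation}
Adding these relations in $W$ gives
$z_k\wto\bar z:=\lambda\bar u+(1-\lambda)\bar w$. By (A2),
$(\bar u,\bar w)$ is admissible at $\lambda$ and $F(z_k)\to F(\bar z)$.

\emph{Lower bound.} Put
\begin{equation}\label{eq:d}
  d_k=\lambda_k\alpha\norm{u_k-\bar u}{U}^2
     +(1-\lambda_k)\beta\norm{w_k-\bar w}{W}^2.
\end{equation}
The tangent inequality \eqref{eq:tangent} at $x=\bar u$ and at $x=\bar w$
yields
\begin{equation}\label{eq:lower}
\begin{split}
  t_k\ge{}&\norm{F(z_k)-\vd}{V}^2
    +\lambda_k\alpha\R_U(\bar u)+(1-\lambda_k)\beta\R_W(\bar w)\\
  &+\alpha\dual{\R_U'(\bar u)}{\lambda_k(u_k-\bar u)}
    +\beta\dual{\R_W'(\bar w)}{(1-\lambda_k)(w_k-\bar w)}+c\,d_k.
\end{split}
\end{equation}
The first line on the right tends to $\T(\bar u,\bar w,\lambda)$, and the
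two pairings tend to zero by \eqref{eq:weak}. With \eqref{eq:upper} we
obtain
\begin{equation}\label{eq:key}
  \T(\bar u,\bar w,\lambda)+c\limsup_{k\to\infty}d_k\le\T(u,w,\lambda)
  \qquad\text{for every $(u,w)$ admissible at $\lambda$.}
\end{equation}
Thus $(\bar u,\bar w)$ is a minimizer at $\lambda$, and the choice
$(u,w)=(\bar u,\bar w)$ gives $d_k\to0$.

By uniqueness, it follows that along the subsequence $u_k\to u(\lambda)$
in $U$ if $\lambda>0$, and $w_k\to w(\lambda)$ in $W$ if $\lambda<1$.
Every sequence $\lambda_k\to\lambda$ has such a subsequence, so both maps
are continuous.
\end{proof}

\begin{remark}[the admissible set]\label{rem:set}
The problem \cite[(9)]{MV} constrains only $z$, whereas the proof in
\cite{MV} tests minimality against pairs in $\D\times\D(F)$. When
$\D(F)\ne W$, a minimizer may lie outside this smaller set. Take
$W=\mathbb R^2$, $U=\mathbb R\times\{0\}$, $\D(F)=\{z:z_1\ge1\}$, $F=0$,
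both penalties equal to $|\cdot|^2$, $\alpha=2$, $\beta=1$ and
$\lambda=1/2$. The minimizer is $u=(2/3,0)$, $w=(4/3,0)$, and
$u\notin\D$. The pairs $(u,\tilde w_k)$ allow us to test against all
admissible pairs.

Theorem \ref{thm:main} also holds if one minimizes over $\D\times\D(F)$
instead. In that case \eqref{eq:upper} holds with $\tilde w_k=w$, because
$\D(F)$ is convex and $F$ is continuous. For $\bar u$ at $\lambda=0$ and
for $\bar w$ at $\lambda=1$, take any element of $\D$ in place of $0$. The
rest of the proof is unchanged.
\end{remark}

Uniqueness entered only in the last paragraph of the proof. Without it,
the same argument gives the existence of minimizers and their stability
under simultaneous changes of $\lambda$ and of the data.

\begin{theorem}[existence and stability]\label{thm:stability}
Let (A1)--(A3) hold and let $\alpha,\beta>0$. Let $\lambda_k\to\lambda$ in
$[0,1]$, $v_k\to\vd$ in $V$ and $0\le\varepsilon_k\to0$. Denote by $\T_k$
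the functional \eqref{eq:family} with data $v_k$ and parameter
$\lambda_k$. Suppose that $(u_k,w_k)$ is admissible at $\lambda_k$ and
that $\T_k(u_k,w_k)\le\inf\T_k+\varepsilon_k$, the infimum being taken
over the pairs admissible at $\lambda_k$. Then there is a minimizer
$(\bar u,\bar w)$ at $\lambda$ for the data $\vd$ such that the quantity
\eqref{eq:d} tends to zero along a subsequence. In particular, a minimizer
exists at every $\lambda\in[0,1]$.
\end{theorem}

\begin{proof}
Repeat the three steps above with $t_k=\T_k(u_k,w_k)$. We have
$t_k\le\T_k(u,\tilde w_k)+\varepsilon_k\to\T(u,w,\lambda)$, which gives
\eqref{eq:upper}. The second step is unchanged. In \eqref{eq:lower} the
first term becomes $\norm{F(z_k)-v_k}{V}^2$, which has the same limit as
before. Hence \eqref{eq:key} holds, and the first assertion follows. For
existence, apply it to a minimizing sequence, with $\lambda_k=\lambda$ and
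$v_k=\vd$.
\end{proof}

\section{Relation to earlier work}\label{sec:earlier}

\subsection{State of the art of stability proofs}

In \cite{EKN} the authors prove that minimizers of non-linear Tikhonov
functionals in Hilbert spaces are stable under perturbations of the data,
see also \cite[Theorem 10.2]{EHN}. The argument has two stages. Weak lower
semicontinuity first identifies a weak limit as a minimizer, and a
separate argument then gives norm convergence. The theory is extended to
Banach spaces in \cite{HKPS}. The proof in \cite{MV} follows the two-stage
pattern, and it is the only earlier proof of their theorem that we know
of.

In \cite[Proposition 3.2]{Grasmair} stability is proved for several
penalties with varying weights, some of which may vanish. Each penalty is
assumed to be sequentially coercive on the whole space for some topology,
and convergence is obtained in that topology. In \eqref{eq:family},
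however, each penalty controls only one component, and only weak
compactness is available. Varying weights in penalties of infimal
convolution type are treated in \cite[Section 6]{BCH}, for linear forward
operators and with weak convergence of the minimizers.

The tools we use are classical. Matching an upper bound along a recovery
sequence with a lower bound is the scheme of $\Gamma$-convergence
\cite{DalMaso}, which is applied to Tikhonov functionals in \cite{BHS}.
Deriving norm convergence from strict or strong convexity is a standard
device in the calculus of variations, see \cite{Visintin} and, for the use
of the tangent inequality at the weak limit, \cite{Evans}. A version for
strongly convex functionals on Banach spaces is \cite[Lemma 4.3]{DSV}.
Finally, the bound on $\sqrt{1-\lambda_k}\,w_k$ is already used in
\cite{MV} for $\lambda_k\to1$. We use that observation at both ends.

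\subsection{Contributions of the present proof}

Our contribution is to arrange these tools so that the following parts of
the proof in \cite{MV} are no longer needed.

\begin{enumerate}
\item \emph{The optimality system and the Ritz projection.} To bound $u_k$
  as $\lambda_k\to0$, that proof expresses $u_k$ as a non-linear
  projection of $w_k$, constructed by the theory of monotone operators
  \cite[Lemma 2.2]{MV}. The estimate \eqref{eq:lower} needs only the
  weighted convergence \eqref{eq:weak}, so no such bound is required.
\item \emph{The mean value estimate for the fidelity term}
  \cite[(18)]{MV}. Our comparison pairs keep $z$ fixed, so this term does
  not change and $F$ is never differentiated.
\item \emph{The separate bound for $z_k$} \cite[(17), (20)]{MV}, which
  uses $\alpha\ge\beta$ and $\R_U\ge\R_W$. Here the weak convergence of
  $z_k$ follows by adding the two relations in \eqref{eq:weak}.
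\item \emph{The second stage.} In \cite{MV} norm convergence is obtained
  by contradiction, with implicit use of the fact that weak convergence
  and convergence of the penalties together imply norm convergence. Here
  minimality and norm convergence are both read off from \eqref{eq:key}.
  Neither that fact nor the weak lower semicontinuity of the penalties has
  to be established separately.
\end{enumerate}

\section{Conclusions}

We have derived the continuity theorem of \cite{MV}, under weaker
hypotheses, from weak compactness and one tangent inequality. The same
computation yields existence and subsequential stability of minimizers
without a uniqueness assumption.

As in \cite{MV}, the result concerns global minimizers and strongly convex
penalties. It gives no modulus of continuity, and it does not assert that
a descent method follows the path of global minimizers.

\begin{thebibliography}{99}

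\bibitem{MV}
V.~Melicher and V.~Vr\'abe\v{l}.
On a continuation approach in Tikhonov regularization and its application
in piecewise-constant parameter identification.
arXiv:1305.3707, 2013. Statement and equation numbers refer to the arXiv
version.

\bibitem{EHN}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\emph{Regularization of Inverse Problems}.
Kluwer, Dordrecht, 1996.

\bibitem{Brezis}
H.~Brezis.
\emph{Functional Analysis, Sobolev Spaces and Partial Differential
Equations}. Springer, New York, 2011.

\bibitem{EKN}
H.~W. Engl, K.~Kunisch, and A.~Neubauer.
Convergence rates for Tikhonov regularisation of non-linear ill-posed
problems. \emph{Inverse Problems}, 5:523--540, 1989.

\bibitem{HKPS}
B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl, and O.~Scherzer.
A convergence rates result for Tikhonov regularization in Banach spaces
with non-smooth operators. \emph{Inverse Problems}, 23:987--1010, 2007.

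\bibitem{Grasmair}
M.~Grasmair.
Multi-parameter Tikhonov regularisation in topological spaces.
arXiv:1109.0364, 2011.

\bibitem{BCH}
K.~Bredies, M.~Carioni, and M.~Holler.
Regularization graphs -- a unified framework for variational
regularization of inverse problems. arXiv:2111.03509, 2021.

\bibitem{DalMaso}
G.~Dal Maso.
\emph{An Introduction to $\Gamma$-Convergence}.
Birkh\"auser, Boston, 1993.

\bibitem{BHS}
A.~Belenkin, M.~Hartz, and T.~Schuster.
A note on $\Gamma$-convergence of Tikhonov functionals for nonlinear
inverse problems. arXiv:2208.05780, 2022.

\bibitem{Visintin}
A.~Visintin.
Strong convergence results related to strict convexity.
\emph{Comm. Partial Differential Equations}, 9:439--466, 1984.

\bibitem{Evans}
L.~C. Evans.
\emph{Weak Convergence Methods for Nonlinear Partial Differential
Equations}. CBMS Regional Conference Series in Mathematics 74.
American Mathematical Society, Providence, 1990.

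\bibitem{DSV}
J.~C. De Los Reyes, C.-B. Sch\"onlieb, and T.~Valkonen.
The structure of optimal parameters for image restoration problems.
arXiv:1505.01953, 2015.

\end{thebibliography}
\end{document}
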